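# Robust Counterfactual Explanations From Agreement on the Data Alone: Dimension-Free Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Retraining can move the parameters of a neural network arbitrarily far while changing few of its decisions on the data. One would like such agreement to protect counterfactual explanations. However, counterfactuals are the outputs of an optimizer, and they can concentrate exactly where two models differ. We prove that this cannot happen when the optimizer trades cost against the Gaussian *Stability* measure of Hamman et al. (2023). Suppose a model change rejects stable data points of total mass $\eta$. Then it invalidates the counterfactuals of at most a fraction $\eta^{1-o(1)}$ of applicants, as $\eta\to0$, uniformly in the dimension. Both models are arbitrary, and the change may be targeted at the explanation method. The guarantee allows sparsity penalties and convex actionability constraints, and it extends to approximate optimization. The data must satisfy a one-sided smoothness condition, which holds for every distribution observed with Gaussian noise. For the Euclidean cost, we obtain the optimal form of the dependence on $\eta$. Without smoothing, almost all counterfactuals can fail even when two Lipschitz networks disagree on an exponentially small part of the data.

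## 1 Introduction

A counterfactual explanation tells a rejected applicant which changes would lead to approval (Wachter et al., 2017). Acting on this advice takes time, and the model $m$ that produced it may meanwhile be replaced by a new model $M$. The advice is useful only if $M$ honors it.

Hamman et al. (2023) argued that the size of such a change should be judged by predictions on the data, since parameters can move far with little effect. They proposed *Stability*, a Gaussian average of $m$ around the counterfactual, as a measure of robustness. Their guarantee, however, does not use agreement on the data. It assumes that $M$ is unbiased for $m$ everywhere, and that the Gaussian averages of the two models are already close around the counterfactual in question. It also subtracts a term of order $\gamma\sigma\sqrt d$, where $\gamma$ is a Lipschitz constant, $\sigma$ is the noise level and $d$ is the dimension. Since outputs lie in $[0,1]$, nothing is certified once this term exceeds $1/2$.

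This leaves the following question: *If a new model rarely overturns decisions on the data, must it honor most counterfactuals?*

The difficulty is that in high dimension a set of exponentially small mass can lie close to almost every applicant. An optimizer can find this set, and a test sample will never see it. We show that optimizing Stability rules out this behavior. Our contributions are as follows:

- **A guarantee from agreement on the data alone:** Counterfactuals that balance cost against Stability cannot concentrate on any set that is rare under the data (Theorem 1). Hence most of them survive every model change that is small on the data. The bound does not depend on the dimension, the architecture or the way $M$ was obtained.

- **The optimal rate for the Euclidean cost:** The invalidation probability is at most $\eta\exp(O(\sqrt{\log(1/\eta)}))$, with explicit constants (Theorem 2). Linear classifiers show that this form is optimal.

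- **Impossibility without smoothing or optimality:** The guarantee fails for counterfactuals of the unsmoothed network. It also fails for counterfactuals that merely have high Stability (Theorem 3).

- **An algorithm:** Any counterfactual with high Stability can be turned into one that our guarantee covers, with no increase in cost. For Lipschitz $m$, the number of model and gradient evaluations is independent of $d$ (Theorem 4).

### 1.1 Related Works

Existing guarantees restrict how the model changes. They cover bounded parameter shifts (Upadhyay et al., 2021; Jiang et al., 2023; Marzari et al., 2024), an ellipsoid of near-optimal parameters (Turbal et al., 2026), or nearby Bayesian posteriors (Duell & Fan, 2026). Stępka et al. (2024) require samples from the distribution of future models. Xu & Wu (2024) extend the guarantee of Hamman et al. to a broader class of random changes.

The idea that counterfactuals supported by the data are more robust goes back at least to Pawelczyk et al. (2020). Tan et al. (2026) assume that disagreement decreases with density. Gaussian stability scores originate with Dutta et al. (2022), whose method transferred most consistently across eight kinds of model change in the benchmark of Kostrzewa & Zięba (2026). Gaussian smoothing also certifies robustness to input perturbations (Cohen et al., 2019), and Srinivas et al. (2023) relate it to the alignment of gradients with the data manifold. To our knowledge, no earlier result gives a dimension-free bound on the invalidation of optimized counterfactuals from disagreement on the data, for arbitrary models.

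Our closest mathematical ancestors are the theorems of Ramer (1974) and Kusuoka (1982) on nonlinear transformations of Gaussian measures; see also Üstünel & Zakai (2000). We borrow their splitting of a map into a finite-dimensional part and a contraction. We need bounds that are uniform over all models and that hold for non-Gaussian data, nonsmooth costs and approximate solutions. To obtain them, we condition on noisy copies of the applicant, as in stochastic localization (Eldan, 2013), and use Maurey's sampling argument (Pisier, 1981). Theorem 2 combines the Alexandrov–Bakelman–Pucci contact-set argument (Caffarelli & Cabré, 1995) with a PAC-Bayesian change of measure (Catoni, 2007).

## 2 Preliminaries

A model is a Borel function $m:\mathbb R^d\to[0,1]$, and it accepts $x$ if $m(x)\ge1/2$. An applicant $X$ is drawn from a density $q$, and we write $q(E)=\Pr(X\in E)$. Probabilities of events not known to be measurable are outer probabilities.

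The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tensors. The standard normal distribution function is $\Phi$. For $t>0$, let $E^t=\{z:\operatorname{dist}(z,E)\le t\}$, and let $E^0=E$.

**Definition 1 (Spread Data).** A positive $C^1$ density $q$ is *$\sigma$-spread* if $\log q(x)+\|x\|^2/(2\sigma^2)$ is convex.

Every Gaussian with covariance at least $\sigma^2I$ is $\sigma$-spread. Mixtures preserve the convexity condition, so *any* distribution convolved with $\mathcal N(0,\sigma^2I)$ is $\sigma$-spread. The data may have arbitrarily many modes, and our algorithm does not use $q$.

### 2.1 Background on Counterfactuals

**Definition 2 (Stability).** The Stability of $y$ is $S(y)=\mathbb E\,m(y+\sigma Z)$, where $Z\sim\mathcal N(0,I)$.

As the number of samples grows, the measure of Hamman et al. tends to $S(y)-\gamma\sigma\mathbb E\|Z\|$. The second term does not depend on $y$, and we will not need it.

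A change $u$ in the features has cost
$$c(u)=\tfrac12\|u\|^2+\psi(u),$$
where $\psi:\mathbb R^d\to[0,\infty]$ is closed and convex with $\psi(0)=0$. For example, $\psi$ can be an $l_1$ penalty. It can also forbid changing some features or decreasing others.

Fix a target $\tau\le1$, a slack $\Delta>0$ with $\tau-\Delta>1/2$, and a budget $r>0$. We use the objective of Wachter et al. (2017), with a one-sided loss and with $S$ in place of $m$:
$$J_x(y)=c(y-x)+\frac{r^2}{2\Delta^2}\,(\tau-S(y))_+^2. \tag{1}$$

Suppose some point with Stability at least $\tau$ costs at most $r^2/2$. Then a minimizer of (1) costs no more than the cheapest such point and has Stability at least $\tau-\Delta$. Our bounds depend on the ratios
$$\rho=r/\sigma,\qquad h=1+2\rho^2/\Delta^2 .$$

**Goals:** We seek to bound the probability that an applicant receives a counterfactual that $M$ rejects, using only the behavior of $M$ on samples from $q$.

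## 3 Main Theoretical Contributions

We first specify how model change is measured. We then state the guarantee and show why its ingredients are needed.

### 3.1 Model Change Measured on the Data

**Definition 3 (Flip Rate).** The flip set and the flip rate of a model $M$ are
$$E_M=\{z: S(z)\ge\tau-\Delta,\ M(z)<1/2\},\qquad \eta(M)=q(E_M).$$

The flip rate can be estimated from unlabeled held-out data. It ignores points of low Stability. It is also controlled by familiar notions of model similarity.

**Lemma 1 (Accuracy and Naturally-Occurring Change).** If the classifiers $\mathbb 1(S\ge\tau-\Delta)$ and $\mathbb 1(M\ge1/2)$ both have test error at most $\epsilon$, then $\eta(M)\le2\epsilon$. If a random model $M$, independent of $X$, satisfies $\mathbb E(M(X)-m(X))^2\le\nu$, then for every $t>0$,
$$\mathbb E\,\eta(M)\le q(S\ge\tau-\Delta,\ m<1/2+t)+\nu/t^2 .$$

*Proof.* On $E_M$ the two classifiers disagree, so one of them errs. Also, on $E_M$ either $m<1/2+t$ or $|M-m|>t$. Apply Markov's inequality. ∎

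The second hypothesis is an averaged form of the mean and variance conditions in the naturally-occurring model change of Hamman et al. The first term in that bound depends only on the current model.

### 3.2 Counterfactuals With Dimension-Free Guarantees on Validity

#### 3.2.1 Proposed Criterion: Stable Counterfactuals

Let $\operatorname{prox}_\psi(w)=\arg\min_u\{\psi(u)+\frac12\|u-w\|^2\}$. Every local minimizer of (1) satisfies the first-order condition $y-x=v(y)$, where
$$v(y)=\operatorname{prox}_\psi\Big(\frac{r^2}{\Delta^2}(\tau-S(y))_+\nabla S(y)\Big). \tag{2}$$

**Definition 4 (Stable Counterfactual).** For $\zeta\ge0$, a point $y$ is a *$\zeta$-stable counterfactual* for $x$ if
$$S(y)\ge\tau-\Delta\qquad\text{and}\qquad\|y-x-v(y)\|\le\zeta\sigma .$$

The first condition is a threshold test like that of Hamman et al. The second requires approximate first-order optimality. An applicant may have many stable counterfactuals, and our guarantee covers all of them at once.

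#### 3.2.2 Probabilistic Guarantee

**Theorem 1 (Probabilistic Guarantee).** There is an absolute constant $C$ such that the following holds for every dimension $d$, model $m$, penalty $\psi$ and $\sigma$-spread density $q$. For every Borel set $E$, every $\theta\ge1$ and every $0\le\zeta\le1/(640\theta^2h^2)$,
$$\Pr(X\text{ has a }\zeta\text{-stable counterfactual in }E)\le e^{C\theta^5h^6}\,q(E^{5\zeta\sigma})^{1-1/\theta}. \tag{3}$$
In particular, for every model $M$ with flip rate $\eta$,
$$\Pr(M\text{ rejects some }0\text{-stable counterfactual of }X)\le\eta\,\exp\!\big(Ch\log^{5/6}(1/\eta)\big). \tag{4}$$

When $\zeta>0$ and $M$ is $\gamma$-Lipschitz, the enlargement in (3) only shifts the thresholds in the flip rate. Since $S$ is $1/(2\sigma)$-Lipschitz,
$$E_M^{5\zeta\sigma}\subseteq\{S\ge\tau-\Delta-3\zeta,\ M\le1/2+5\gamma\sigma\zeta\}.$$

**Intuition Behind the Result:** The gradient and Hessian of $S$ are Gaussian averages of quantities with bounded Frobenius norm. A bounded number of noisy copies of the applicant can therefore estimate them in any dimension. Given these copies, the counterfactual map is close to a translation, except along a bounded number of directions. Such a map cannot compress a spread population onto a very rare set.

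*Proof Sketch:* The complete proof is in Appendix B. We first show that the noisy copies estimate the derivatives of $S$ *at the counterfactual* with probability bounded below independently of $d$. We condition on them and freeze the directions of large curvature. In the remaining directions, the map $y\mapsto y-\theta v(y)$ is injective. The applicant $y-v(y)$ lies between $y$ and $y-\theta v(y)$, so Definition 1 bounds the applicant's density by the densities at these two points. Hölder's inequality then gives (3).

**Remark 1 (Targeted Model Change).** The model $M$ may be designed with full knowledge of $m$, $q$ and the explanation method. Hamman et al. observed that a targeted change can destroy any *one* counterfactual. By (4), destroying a fixed share of them requires a flip rate bounded below independently of $d$.

**Remark 2 (Realism and True Improvement).** The set $E$ is arbitrary. If it is the set flagged by an outlier detector with false alarm rate $\eta$, then the right side of (4) bounds the probability of receiving a flagged counterfactual. If $M$ is the true labeling rule, then (4) bounds the probability that a counterfactual is merely an adversarial example.

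**Remark 3 (Less Spread Data).** Suppose $q$ is only $\sigma_0$-spread, with $\sigma_0<\sigma$. The results then hold with $\sigma_0$ in place of $\sigma$, because $S$ is the $\sigma_0$-smoothing of the model $m*\mathcal N(0,(\sigma^2-\sigma_0^2)I)$.

#### 3.2.3 The Optimal Rate for the Euclidean Cost

**Theorem 2 (Euclidean Cost).** Let $\psi=0$ and let $q$ be $\sigma$-spread. Fix $s\ge0$ and put $\Lambda=\min\{\rho^2/\Delta,\ \rho/s\}$. For a Borel set $E$, let $p$ be the probability that $J_X$ has a local minimizer $y\in E$ with $J_X(y)\le r^2/2$ and slope $\sigma\|\nabla S(y)\|\ge s$. Then for every $\delta\in(0,1)$,
$$p\le\delta+q(E)\Big(1+\frac{\rho^2}{\Delta^2}\Big)\exp\Big(3\rho^2+\Lambda+\Lambda\sqrt{3\rho^2+3\log(1/\delta)}\Big).$$

The proof is in Appendix C. Taking $s=0$, $E=E_M$ and $\delta=\eta$ gives $p\le\eta\exp(O(\sqrt{\log(1/\eta)}))$ for fixed $\rho$ and $\Delta$.

For fixed $\Delta,\delta$ and large $\rho$, a value of $\log(1/\eta)$ of order $\rho^3$ suffices for $p\le2\delta$. Order $\rho^2$ suffices for counterfactuals whose slope is at least a fixed $s>0$.

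### 3.3 Impossibility Without Smoothing or Optimality

**Theorem 3 (Impossibility).** Let $\psi=0$ and $q=\mathcal N(0,I_d)$, with $d\ge2$. Fix $\epsilon\in(0,1)$ with $\epsilon\le r$, and put $\beta=e^{-(d-1)/8}$.

1. *Smoothing is needed.* There are independent, identically distributed $(4/\epsilon)$-Lipschitz ReLU networks $m,M$ with $\mathbb E\,q(m\ne M)\le2\beta$ and the following property. If $Y$ is chosen without knowledge of $M$ to minimize (1) with $m$ in place of $S$, then
$$\Pr\big(m(Y)\ge\tau-\Delta,\ M(Y)<1/2\big)\ge\Phi(-\epsilon)-2\beta .$$
Each network rejects at most half of the population.

2. *Optimality is needed.* There are $(4/\epsilon)$-Lipschitz ReLU networks $m,M$ with $q(m\ne M)\le\beta$ and the following property. With probability at least $1-\beta$, every minimizer of $J_X$ is within $\epsilon$ of a point with the same Stability that $M$ rejects.

3. *The rate is optimal.* Let $\sigma=1$, $\tau<1$, $z=\Phi^{-1}(\tau)$ and $s=\Phi'(z)$. For every $\eta\in(0,1)$ there are a linear classifier $m$ and a model $M$ of flip rate $\eta$ for which the probability in Theorem 2, with $E=E_M$, satisfies
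$$p\ge\Phi\big(\Phi^{-1}(\eta)+\rho-z\big)-\eta .$$

The proof is in Appendix D. For small $\epsilon$ and large $d$, part 1 invalidates the advice given to almost every rejected applicant, however high the threshold is. For the same networks and $\sigma\le 1$, the $0$-stable counterfactuals fail with probability $e^{-\Omega(d)}$.

For $\rho>z$, the lower bound in part 3 is $\eta\exp(\Omega(\sqrt{\log(1/\eta)}))$ as $\eta\to0$. It also shows that $\log(1/\eta)$ must be of order at least $\rho^2$ for $p$ to be small.

## 4 Generating Stable Counterfactuals

Algorithm 1 starts from any counterfactual with high Stability, such as one found by gradient ascent as in T-Rex:I (Hamman et al., 2023). It then decreases (1) until the first-order condition holds approximately.

> **Algorithm 1: Refining a Counterfactual**
>
> **Input:** model $m$, applicant $x$, initial point $y_0$, tolerance $\zeta>0$, sample size $k$.
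>
> Set $y=y_0$ and repeat:
> 1. Draw fresh points $z_1,\dots,z_k\sim\mathcal N(y,\sigma^2I)$.
> 2. Compute $\hat v$ from (2), replacing $S(y)$ by $\frac1k\sum_i m(z_i)$ and $\nabla S(y)$ by $\frac1k\sum_i\nabla m(z_i)$.
> 3. If $\|y-x-\hat v\|\le\zeta\sigma/2$, output $y$ and stop.
> 4. Set $y\leftarrow y+(x+\hat v-y)/h$.

**Theorem 4 (Cost and Running Time).** Let $m$ be $\gamma$-Lipschitz, and suppose $S(y_0)\ge\tau$ and $c(y_0-x)\le r^2/2$. Put $T=\lfloor16h\rho^2/\zeta^2\rfloor+1$. With probability at least
$$1-\frac{8Th(1+\gamma\sigma)}{\zeta\sqrt k},$$
Algorithm 1 stops within $T$ rounds at a $\zeta$-stable counterfactual $y$ with $c(y-x)\le c(y_0-x)$.

The proof is in Appendix E. Theorem 1 applies to the output however $y_0$ was chosen.

## 5 Discussion

Agreement on the data protects counterfactuals in any dimension, provided they are nearly stationary for a smoothed objective. Minimizing cost is usually regarded as a source of fragility. After smoothing, it is part of the reason for the guarantee, since Theorem 3 shows that high Stability alone is insufficient.

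**Limitations and Broader Impact:** The guarantee concerns a random applicant and does not protect a named individual. It applies separately to any subgroup with a spread density, using that subgroup's flip rate.

Some assumption on $q$ is unavoidable. If the data lie in a hyperplane and the counterfactuals leave it, a change with flip rate zero can reject them all. Discrete features and nonconvex costs are not covered.

Our constants are too large to give useful numerical certificates at typical flip rates, and we report no experiments. For the Euclidean cost without a slope condition, the gap between $\rho^2$ and $\rho^3$ remains open. We also do not analyze the relaxed Stability measure that Hamman et al. use in their experiments.

## Appendix A: Relevant Inequalities

In Appendices B, C and E we rescale space so that $\sigma=1$. The coefficient $r^2/\Delta^2$ in (1) and (2) becomes $\kappa=\rho^2/\Delta^2$, and $h=1+2\kappa$. Put $\tilde S=m*\mathcal N(0,I/2)$, so that $S=\tilde S*\mathcal N(0,I/2)$.

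**Lemma 2 (Derivatives).** For $j\ge1$, the $j$-th derivative of $m*\mathcal N(0,a^2I)$ has Frobenius norm at most $\sqrt{j!}/(2a^j)$.

*Proof.* This derivative equals $a^{-j}\,\mathbb E[(m(x+aZ)-\frac12)\mathrm{He}_j(Z)]$, where $Z$ is standard Gaussian and $\mathrm{He}_j$ is the Hermite tensor. For a symmetric tensor $D$, we have $\mathbb E\langle D,\mathrm{He}_j(Z)\rangle^2=j!\,\|D\|^2$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma 3 (Determinants).** If $\|A\|_{\rm op}\le1/2$, then $\det(I-A)>0$ and $|\log\det(I-A)+\operatorname{tr}A|\le\|A\|^2$.

*Proof.* Use $\log\det(I-A)=-\sum_{j\ge1}\operatorname{tr}(A^j)/j$ and $|\operatorname{tr}(A^j)|\le2^{2-j}\|A\|^2$ for $j\ge2$. ∎

**Lemma 4 (Spread Densities).** Let $f$ be a positive $C^1$ density such that $\log f+b\|\cdot\|^2/2$ is convex.

1. For $\theta\ge1$, $\ f(y-u)\le e^{b\theta\|u\|^2/2}f(y)^{1-1/\theta}f(y-\theta u)^{1/\theta}$.
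2. For a subspace $U$ of dimension $n$, let $f^*(z)=\sup\{f(z+u):u\in U,\ \|u\|\le1\}$. Then $\int f^*\le2^ne^{b/2}$.
3. If $X\sim f$, then $\mathbb E\exp\langle-\nabla\log f(X),u\rangle\le e^{b\|u\|^2/2}$.

*Proof.* Part 1 is convexity along the segment from $y$ to $y-\theta u$.

For part 2, let $\xi$ be uniform on the unit ball of $U$. Jensen's inequality gives $f(z')\le e^{b/2}\,\mathbb Ef(z'+\xi)$ for every $z'$. Enlarging the ball gives $f^*(z)\le2^ne^{b/2}\,\mathbb Ef(z+2\xi)$. Integrate over $z$.

For part 3, the tangent inequality gives $f(x)e^{-\langle\nabla\log f(x),u\rangle}\le e^{b\|u\|^2/2}f(x-u)$. Integrate over $x$. ∎

We also use the **area formula** (Evans & Gariepy, 1992). For Lipschitz $\Psi:\mathbb R^d\to\mathbb R^d$, measurable $Y$ and Borel $f\ge0$,
$$\int_{\Psi(Y)}f\le\int_Yf(\Psi(y))\,|\det\nabla\Psi(y)|\,dy,$$
with equality if $\Psi$ is injective on $Y$.

## Appendix B: Proof of Theorem 1

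We first assume that $E$ is compact and $\zeta>0$. It suffices to bound $q(B)$, where
$$B=\{x:\ \|y-x-v(y)\|\le\zeta\text{ for some }y\in E\}.$$
We call such a $y$ a *witness* for $x$.

Put $G=(S,\nabla S)$ and $\tilde G=(\tilde S,\nabla\tilde S)$. By Lemma 2, $\|\nabla G\|\le1$, the map $\nabla G$ is $2$-Lipschitz, and $\|(\tilde G,\nabla\tilde G)\|^2\le4$. The map $\operatorname{prox}_\psi$ is $1$-Lipschitz and fixes $0$. Therefore,
$$\|v(y)\|\le h,\qquad\|v(y)-v(y')\|\le h\,\|G(y)-G(y')\|. \tag{5}$$
These are the only properties of $v$ that we use. Set
$$\alpha=\frac1{\theta h},\qquad\epsilon=\frac{\alpha^2}{128},\qquad\ell=\lceil8/\epsilon^2\rceil,\qquad b=1+2\ell .$$
The hypothesis on $\zeta$ says that $5\zeta\le\epsilon$.

### B.1 Conditioning on Noisy Copies

Given $X$, draw $W=(W_1,\dots,W_\ell)$ with independent $W_j\sim\mathcal N(X,I/2)$. Define
$$(\hat G,\hat H)=\frac1\ell\sum_{j=1}^\ell(\tilde G,\nabla\tilde G)(W_j),\qquad\Gamma_W=\{y:\|(G,\nabla G)(y)-(\hat G,\hat H)\|\le\epsilon\}.$$
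Let $B_W$ be the set of points that have a witness in $E\cap\Gamma_W$.

Fix $x\in B$ and a witness $y_0$. Then $\|y_0-x\|\le2h$. If the $W_j$ were centered at $y_0$, the estimate $(\hat G,\hat H)$ would be unbiased for $(G,\nabla G)(y_0)$, with mean squared error at most $4/\ell\le\epsilon^2/2$. So $y_0\in\Gamma_W$ would hold with probability at least $1/2$.

The likelihood ratio of that law to the law centered at $x$ has second moment $e^{2\ell\|y_0-x\|^2}\le e^{8\ell h^2}$. By the Cauchy–Schwarz inequality,
$$\Pr(y_0\in\Gamma_W\mid X=x)\ge\tfrac14e^{-8\ell h^2}.$$
Integrating over $x\in B$ gives
$$q(B)\le4e^{8\ell h^2}\,\mathbb E\,f_W(B_W), \tag{6}$$
where $f_W(x)\propto q(x)\exp(-\sum_j\|W_j-x\|^2)$ is the conditional density of $X$. This density satisfies the hypothesis of Lemma 4 with our choice of $b$.

Until Section B.5, we fix $W$ with $\Gamma_W\neq\emptyset$ and write $f=f_W$ and $\Gamma=\Gamma_W$.

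### B.2 Few Directions of Large Curvature

Let $U$ be the span of the right singular vectors of $\hat H$ whose singular values exceed $\alpha/8$. Since $\|\hat H\|^2\le4$, its dimension satisfies $n\le256/\alpha^2$. Let $P$ be the orthogonal projection onto $U$, let $Q=I-P$, and let $N=\Gamma^{5\zeta}$.

If $\operatorname{dist}(y,\Gamma)\le\alpha/8$, then
$$\|\nabla G(y)Q\|_{\rm op}\le\alpha/8+\epsilon+\alpha/4\le\alpha/2. \tag{7}$$
We claim that for $y,y'\in N$:

- **(a)** $\|v(y)-v(y')\|\le\alpha/(32\theta)$.
- **(b)** If $y-y'\in U^\perp$, then $\|v(y)-v(y')\|\le\|y-y'\|/(2\theta)$.
- **(c)** Wherever $v$ is differentiable, $A(y)=\nabla v(y)Q$ satisfies $\|A\|_{\rm op}\le1/(2\theta)$ and $\|A\|\le h$.

On $N$ we have $\|G-\hat G\|\le2\epsilon$. So (5) bounds the left side of (a) by $4h\epsilon=\alpha/(32\theta)$.

Claim (b) follows from (a) if $\|y-y'\|\ge\alpha/16$. Otherwise, the segment from $y$ to $y'$ stays within $\alpha/8$ of $\Gamma$, and (b) follows from (5) and (7).

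Finally, (5) gives $\|\nabla v\,u\|\le h\|\nabla G\,u\|$ for every vector $u$. Together with (7) and $\|\nabla G\|\le1$, this proves (c).

### B.3 From Approximate to Exact Solutions

For $t\in U$, define
$$\Psi_t(y)=y-t-Qv(y),\qquad Y_t=\{y\in N\cap E^{5\zeta}:\|t-Pv(y)\|\le5\zeta\}.$$
Let $x\in B_W$ have a witness $y_0\in E\cap\Gamma$. We claim that $x\in\Psi_t(Y_t)$ whenever $w=t-P(y_0-x)$ has norm at most $\zeta/h$.

Consider the map
$$u\mapsto Q\big(v(y_0+w+u)-(y_0-x)\big)$$
on the closed ball of radius $4\zeta$ in $U^\perp$. The arguments of $v$ lie in $N$, so this map is $1/2$-Lipschitz by (b). Its value at $0$ has norm at most $h\|w\|+\zeta\le2\zeta$. It therefore maps the ball into itself and has a fixed point $u$.

The point $y=y_0+w+u$ is within $5\zeta$ of $y_0$. It satisfies $P(y-x)=t$ and $Q(y-x)=Qv(y)$, so $x=\Psi_t(y)$. Moreover,
$$\|t-Pv(y)\|\le\|w\|+\zeta+\|v(y_0)-v(y)\|\le\zeta+\zeta+3\zeta .$$
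Thus $y\in Y_t$, which proves the claim.

Each $x\in B_W$ is therefore covered by $\Psi_t(Y_t)$ for all $t$ in a ball of radius $\zeta/h$ in $U$. The Jacobian determinant of $\Psi_t$ is $\det(I-Q\nabla v)=\det(I-A)$. Apply the area formula for each $t$, integrate over $t\in U$, and substitute $t=Pv(y)+\xi$. The ratio of the volumes of the balls of radii $5\zeta$ and $\zeta/h$ is $(5h)^n$, so
$$f(B_W)\le(5h)^n\,\mathbb E_\xi\int_{N\cap E^{5\zeta}}f(y-v(y)-\xi)\det(I-A(y))\,dy, \tag{8}$$
where $\xi$ is uniform on the ball of radius $5\zeta$ in $U$. If $n=0$, this holds with $t=\xi=0$.

### B.4 Interpolation

Fix $\xi$ and write $v_\xi=v+\xi$, so that $\|v_\xi\|\le2h$. By (c) and Lemma 3,
$$\det(I-A)\le e^{2\theta h^2}\det(I-\theta A)^{1/\theta}.$$
By Lemma 4(1) and Hölder's inequality, the integral in (8) is at most
$$e^{2\theta h^2(b+1)}\,f(E^{5\zeta})^{1-1/\theta}\Big(\int_Nf(y-\theta v_\xi(y))\det(I-\theta A(y))\,dy\Big)^{1/\theta}. \tag{9}$$

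Fix $y_1\in N$ and define
$$\Theta(y)=y-\theta Qv(y)-\theta(Pv(y_1)+\xi).$$
This map is injective on $N$. Indeed, $\Theta(y)=\Theta(y')$ implies $y-y'=\theta Q(v(y)-v(y'))\in U^\perp$, and then (b) forces $y=y'$. Its Jacobian determinant is $\det(I-\theta A)$.

By (a), the point $y-\theta v_\xi(y)$ differs from $\Theta(y)$ by a vector in $U$ of norm at most $1$. Hence the last integral in (9) is at most
$$\int_Nf^*(\Theta(y))\det(I-\theta A(y))\,dy\le\int f^*\le2^ne^{b/2},$$
by the area formula and Lemma 4(2). We conclude that
$$f_W(B_W)\le(10h)^{256\theta^2h^2}\,e^{2\theta h^2(b+1)+b/2}\,f_W(E^{5\zeta})^{1-1/\theta}. \tag{10}$$

### B.5 Completing the Proof

Jensen's inequality gives $\mathbb E\,[f_W(E^{5\zeta})^{1-1/\theta}]\le q(E^{5\zeta})^{1-1/\theta}$. Since $\ell$ and $b$ are $O(\theta^4h^4)$, inequalities (6) and (10) prove (3) for compact $E$ and $\zeta>0$.

For general $E$ and $\zeta>0$, exhaust the closure of $E$ by compact sets. For $\zeta=0$ and compact $E$, let $\zeta\downarrow0$. The bound for $\zeta=0$ passes to open sets by exhaustion, and then to Borel sets by outer regularity of $q$.

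For (4), take $E=E_M$ and $\zeta=0$. If $\eta=0$, then (3) with $\theta=2$ gives probability zero, which is how we read (4). Otherwise put $L=\log(1/\eta)$. If $L^{1/6}\ge h$, the choice $\theta=L^{1/6}/h$ gives the bound $\eta\exp((C+1)hL^{5/6})$. If $L^{1/6}<h$, this expression is already at least $1$. Enlarging $C$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

Write $V=-\log q$ and $K=\sqrt{3\rho^2+3\log(1/\delta)}$. The two terms on the left of the next inequality can each have size $\sqrt d$. Their difference has a dimension-free upper bound throughout the applicant's cost ball.

**Lemma 5 (Uniform Deviation Bound).** There is a Borel set $\Omega$ with $q(\Omega)\ge1-\delta$ such that, for all $x\in\Omega$ and $\|u\|\le\rho$,
$$\langle\nabla V(x),\nabla S(x+u)\rangle-\operatorname{tr}\nabla^2S(x+u)\le K+2\langle u,\nabla S(x+u)\rangle .$$

*Proof.* Let $Z\sim\mathcal N(0,I/2)$ be independent of $X$, and put
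$$\Xi(x,z)=\langle\nabla V(x)-2z,\ \nabla\tilde S(x+z)\rangle .$$
Gaussian integration by parts gives $\operatorname{tr}\nabla^2S(y)=2\,\mathbb E\langle Z,\nabla\tilde S(y+Z)\rangle$. The desired inequality is therefore equivalent to $\mathbb E_Z\,\Xi(x,u+Z)\le K$.

Condition on $X+Z$. The conditional density $f$ of $X$ satisfies the hypothesis of Lemma 4 with $b=3$, and $-\nabla\log f(X)=\nabla V(X)-2Z$. The vector $\nabla\tilde S(X+Z)$ is now fixed and has squared norm at most $1/2$. Lemma 4(3) yields $\mathbb E\,e^{t\Xi(X,Z)}\le e^{3t^2/4}$.

Take $t=2K/3$, and let $\Omega$ be the set of $x$ with $\mathbb E_Z\,e^{t\Xi(x,Z)}\le e^{3t^2/4}/\delta$. Markov's inequality gives $q(\Omega)\ge1-\delta$.

The Donsker–Varadhan inequality states that $\mathbb E_\mu g\le\mathrm{KL}(\mu\|\pi)+\log\mathbb E_\pi e^g$. The divergence of the law of $u+Z$ from that of $Z$ is $\|u\|^2$. Hence, for $x\in\Omega$,
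$$\mathbb E_Z\,\Xi(x,u+Z)\le\frac{\rho^2+\log(1/\delta)}t+\frac{3t}4=K.\qquad∎$$

*Proof of Theorem 2.* Put $\lambda(y)=\kappa(\tau-S(y))_+$ and $\Psi(y)=y-\lambda(y)\nabla S(y)$. Every local minimizer $y$ of $J_x$ satisfies $x=\Psi(y)$. Those with $S(y)\ge\tau$ have $x=y$, and they contribute at most $q(E\cap\{S\ge\tau\})$ to $p$.

Consider any other local minimizer $y$ counted by the theorem, and let $u=y-x=\lambda\nabla S(y)$. The condition $J_x(y)\le\rho^2/2$ gives $\|u\|\le\rho$ and $\tau-S(y)\le\Delta$. Together with the slope condition, this yields $\lambda\le\Lambda$. The matrix
$$\nabla\Psi(y)=I-\lambda\nabla^2S+\kappa\,\nabla S\,\nabla S^\top$$
is the Hessian of $J_x$, so it is positive semidefinite.

Choose an orthonormal basis in which $\nabla S(y)$ is a multiple of the first vector, and write $a_i=\lambda\,\partial_{ii}S(y)$. By Lemma 2, $|a_i|\le\lambda$. Hadamard's inequality and $1-a\le e^{-a}$ give
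$$\det\nabla\Psi\le(1-a_1+\kappa)\prod_{i\ge2}(1-a_i)\le(1+\kappa)\,e^{\lambda}\,e^{-\lambda\operatorname{tr}\nabla^2S}.$$
Definition 1 gives $q(x)\le q(y)\exp(\langle\nabla V(x),u\rangle+\rho^2/2)$. If $x\in\Omega$, we multiply these bounds and apply Lemma 5. Since $\lambda\langle u,\nabla S(y)\rangle=\|u\|^2$, we obtain
$$q(\Psi(y))\,|\det\nabla\Psi(y)|\le(1+\kappa)\,e^{3\rho^2+\Lambda+\Lambda K}\,q(y). \tag{11}$$

Apply the area formula to the Borel set of points in $E\cap\{S<\tau\}$ that satisfy (11). Adding $q(\Omega^c)\le\delta$ and $q(E\cap\{S\ge\tau\})$ proves the theorem. ∎

## Appendix D: Proof of Theorem 3

Put $n=d-1$ and $\omega=2\epsilon/\sqrt n$. For a large integer $R$, let $g(z)=\min\{1/2,\operatorname{dist}(z,\mathbb Z\cap[-R,R])\}$. For $a\in[0,1]^n$, define
$$D_a(y)=\Big(1-\frac8n\sum_{i=1}^ng(y_i/\omega-a_i)\Big)_+,\qquad m_0(y)=\min\{1,(1/2+y_d)_+\}.$$
Both are finite ReLU networks with Lipschitz constant at most $4/\epsilon$. We use two facts.

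First, fix $y$ and let $a$ be uniform. The summands dominate independent uniform variables on $[0,1/2]$. Hoeffding's inequality gives $\Pr(D_a(y)>0)\le\beta$.

Second, fix a box of probability at least $1-\beta$ and take $R$ large enough. For every $a$, each point whose first $n$ coordinates are those of a point in the box can be rounded to a point where $D_a=1$. Rounding preserves the last coordinate and moves the point by at most $\omega\sqrt n/2=\epsilon$.

**Part 1.** Let $m=\max\{m_0,D_a\}$ and $M=\max\{m_0,D_{a'}\}$, with $a,a'$ independent and uniform. Both accept every point with $y_d\ge0$. The first fact gives $\mathbb E\,q(m\ne M)\le2\beta$.

If $X$ is in the box, its rounded point has objective value at most $\epsilon^2/2$. Hence $\|Y-X\|\le\epsilon$ and $m(Y)\ge\tau-\Delta$. If also $X_d<-\epsilon$, then $m_0(Y)<1/2$. Since $Y$ is independent of $a'$, we have $D_{a'}(Y)=0$ except with probability $\beta$. This proves the bound.

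We also verify the claim made after the theorem. On $E_M$ we have $y_d<0$, so the smoothing of $m_0$ is at most $1/2$. The smoothing of $D_a$ must then be at least $\tau-\Delta-1/2$. Markov's inequality gives $\mathbb E\,\eta(M)\le\beta/(\tau-\Delta-1/2)$. Now apply (3) with $\theta=2$ and Jensen's inequality.

**Part 2.** Choose $a$ with $q(D_a>0)\le\beta$. Let $m=m_0$ and $M=\min\{m_0,1-D_a\}$. Here $S$ depends only on the last coordinate, so a minimizer of $J_X$ changes only that coordinate. If $X$ is in the box, rounding this minimizer preserves $S$ and gives a point where $M=0$.

**Part 3.** Let $m(y)=\mathbb 1(y_1\ge t)$ and $M\equiv0$, so that $S(y)=\Phi(y_1-t)$. Choose $t$ such that $\eta=\Phi(-t-\Phi^{-1}(\tau-\Delta))$, which is the flip rate.

An applicant with $t+z-\rho\le x_1<t+z$ can reach Stability $\tau$ within distance $\rho$. A global minimizer $y$ therefore has $J_x(y)\le r^2/2$ and $S(y)\ge\tau-\Delta$. It also has $S(y)<\tau$, since otherwise the first-order condition would give $y=x$. Thus $y\in E_M$, and its slope is at least $\Phi'(z)$.

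These applicants have mass $\Phi(\rho-t-z)-\Phi(-t-z)$. Since $-t\ge\Phi^{-1}(\eta)$ and $\Phi(-t-z)\le\eta$, the claim follows. ∎

## Appendix E: Proof of Theorem 4

Write $J_x(y)=c(y-x)+\mathcal L(y)$, where $\nabla\mathcal L=-\kappa(\tau-S)_+\nabla S$. By Lemma 2, this gradient is Lipschitz with constant at most $\kappa\le h/2$.

Let $\hat g$ be the estimate of $\nabla\mathcal L(y)$ formed in step 2, so that $\hat v=\operatorname{prox}_\psi(-\hat g)$. After rescaling, $m$ is $\gamma\sigma$-Lipschitz. Both sample averages are unbiased, so
$$\mathbb E\|\hat g-\nabla\mathcal L(y)\|\le\kappa(1+\gamma\sigma)/\sqrt k .$$
By Markov's inequality and a union bound, the error is at most $\zeta/16$ in each of the first $T$ rounds, with the stated probability. Assume this event.

Let $u=y-x$ and $D=\|u-\hat v\|$. The point $\hat v$ minimizes the $1$-strongly convex function $c(\cdot)+\langle\hat g,\cdot\rangle$. Hence
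$$c(\hat v)-c(u)+\langle\hat g,\hat v-u\rangle\le-D^2/2 .$$
If the algorithm does not stop, then $D>\zeta/2$. By convexity of $c$ and smoothness of $\mathcal L$, the update changes $J_x$ by at most
$$\frac1h\Big(-\frac{D^2}2+\frac{\zeta D}{16}\Big)+\frac{D^2}{4h}\le-\frac{D^2}{8h}\le-\frac{\zeta^2}{32h}.$$
Since $J_x\ge0$ and $J_x(y_0)=c(y_0-x)\le\rho^2/2$, the algorithm stops within $T$ rounds.

At the output, $\|y-x-v(y)\|\le\zeta/2+\zeta/16\le\zeta$. Finally, $J_x(y)\le J_x(y_0)$ gives both $c(y-x)\le c(y_0-x)$ and $S(y)\ge\tau-\Delta$. ∎
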